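# Large-Grid Consistency of Fisher-Combined Stencil Learning: A Short Proof by Comparison with Independent Replicates

Claude

*Autonomous unpublished manuscript*

**Key Points:**

- We give a short proof that Fisher-combined CaStLe is consistent on growing grids, for local stationary models with independent noise, informative local tests and suitable significance levels.
- One elementary inequality accounts for the overlap of neighborhoods, for false positives and false negatives alike.
- The proof gives an explicit error bound and needs no limit theorem or estimate of $\chi^2$ quantiles.

## Abstract

Causal Space-Time Stencil Learning (CaStLe) estimates a causal graph from gridded data by treating all $3\times3$ neighborhoods as replicates of one mechanism. The main theorem of Nichol et al. (2025) states that, for a fixed and sufficiently long time series, the estimate converges to the true graph with probability 1 as the grid width $N$ grows. We give a short, self-contained proof in the setting of the original argument. The data follow a local, stationary structural causal model with jointly independent noise, including at the initial time. The neighborhood p-values are uniform for absent edges and stochastically smaller for present edges (the original assumption, with a sign error corrected), and they are merged by Fisher's method. We show that overlap changes an error probability $\varepsilon$ to at most $k\varepsilon^{1/k}$, where $k$ does not depend on $N$. Markov's inequality then finishes the proof. The error probability tends to zero whenever the significance levels satisfy $\alpha_N\to0$ and $\log(1/\alpha_N)=o(N^2)$, and neither condition can be dropped. For levels such as $\alpha_N=e^{-N}$, the estimate is almost surely exact for all large $N$.

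## Plain Language Summary

When one physical rule acts everywhere on a map, each small patch carries a little evidence about that rule. CaStLe adds up this evidence. Because the patches overlap, some evidence is counted more than once. We show that the harm from this double counting is limited, however large the map is. Suppose that distant patches are independent, each patch is at least slightly informative, and the standard of evidence is raised at a suitable pace. Then a large enough map reveals which neighbors influence each location.

## 1 Introduction

Gridded Earth science data often cover many locations and few time steps. The CaStLe meta-algorithm of Nichol et al. (2025) uses spatial extent to make up for a short record. It learns a single *stencil*, the set of neighbors that drive a cell, from all neighborhoods together. The theorem in their Appendix C supports this strategy: a local test with only slight power suffices to recover the causal graph on a large enough grid.

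The difficulty is that nearby neighborhoods share data, while Fisher's method is calibrated for independent p-values. The original argument first treats well-separated neighborhoods using a non-central $\chi^2$ distribution. It then restores the other neighborhoods on the grounds that positive dependence makes Fisher's method conservative. Neither step holds in general (Appendix B). A routine repair would prove a concentration bound or limit theorem for the dependent Fisher statistic. It would then estimate the $\chi^2$ critical value, whose level and degrees of freedom both vary with $N$, and match the two rates.

We avoid all of these calculations. We compare the test directly with the same test applied to independent p-values. There the false positive probability equals the level by definition, and the critical value cancels from the bound on false negatives.

Section 2 reviews earlier work and gives the model, Section 3 describes the estimator, Section 4 contains the theorem and its entire proof, and Section 5 discusses its scope. The appendices contain examples that the proof does not use.

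### Contributions

We prove the consistency theorem for the estimator that uses every overlapping neighborhood, for every sufficiently large fixed $T$, with almost sure convergence. The only tools are Markov's inequality, the union bound and the Borel–Cantelli lemma. We assume no linearity, Gaussianity or moment conditions.

The printed statement needs one correction and three specifications. All four are taken from, or required by, its original proof.

1. The power inequality in assumption P1 is printed in the wrong direction. We use the direction that the original proof uses.
2. The estimator is the Fisher-combined form of CaStLe, which is the form that proof analyzes.
3. The noise variables are jointly independent, as in the source's definition of a structural causal model. This includes the noise that generates the initial state.
4. The original proof lets the significance level tend to zero without giving a rate. We supply rates that do not depend on the unknown process.

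Appendix A shows that the statement is false if any one of these is omitted.

## 2 Background: Dependent Replicates and Formal Mathematical Scope

### 2.1 Related Work: Stencil Learning and Combined Tests

The closest work is Nichol et al. (2025, Appendices C and E). From it we take the observation that a finite speed of propagation makes distant neighborhoods independent, which those authors relate to the light cones of Goerg and Shalizi (2013). The multivariate extension by Nichol et al. (2026, Section 4.1) gives a sample complexity theorem that assumes independent replicates, and discusses overlap through an effective sample size. We know of no other proof of the consistency theorem.

Fisher's (1932) method can exceed its nominal level under positive dependence (Bates et al., 2023; Hemerik, 2026). Brown (1975) recalibrates it by matching moments, and Vovk and Wang (2020) give a version that is valid under arbitrary dependence. Both approaches change the test. Here the test is left as it is.

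### 2.2 Related Work: Sums of Dependent Variables

Splitting a dependent sum into a few sums of independent terms is due to Hoeffding (1963) and was developed by Janson (2004). See Lampert et al. (2018) for weakly dependent classes. Part I of our proof uses this splitting, and Part III is the exponential moment method of Chernoff (1952).

Hoeffding and Janson recombine their classes through moment generating functions. In Part II we compare the error probabilities themselves, which is why no quantile estimate is needed. That step is a Bonferroni argument in the spirit of the bounds for sums with fixed marginals by Makarov (1981) and Rüschendorf (1982). Comparison with independent copies is known as complete decoupling (de la Peña, 1990). We have not seen inequality (3) below stated in this form, but it is elementary and may be folklore. Our contribution is its use to shorten the consistency proof.

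### 2.3 Dynamical Constraints

Let $X_{v,t}$ be the state of cell $v$ at time $t\in\{1,\dots,T\}$, and let $K=\{-1,0,1\}^2$. The four assumptions of Nichol et al. (2025) are:

- **T1)** Every parent precedes its child by one time step.
- **T2)** The parent pattern is the same at all times.
- **S1)** Every parent of cell $v$ lies in $v+K$.
- **S2)** The parent pattern is the same at all cells.

A structural causal model satisfying T1–S2 therefore has a stencil $\mathcal E\subseteq K$ and takes the form

$$X_{v,t}=f_{v,t}\big((X_{v+s,t-1})_{s\in\mathcal E},\ \eta_{v,t}\big),\tag{1}$$

with measurable $f_{v,t}$ and jointly independent noise variables $\eta_{v,t}$. At $t=1$ there are no parents, so $X_{v,1}$ is a function of $\eta_{v,1}$. The source uses one update function throughout, but we will not need this.

We observe the grid $\{1,\dots,N\}^2$ with $N\ge3$. It may be a window onto a process on $\mathbb Z^2$, or it may be the whole system, with off-grid parents omitted. The true graph on this grid is denoted by $\mathcal G_N$.

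## 3 Methodology: CaStLe with Fisher's Method

### 3.1 Notation

There are $B=(N-2)^2$ interior cells. The *chunk* at an interior cell $b$ is the array $(X_{b+s,t})_{s\in K,\,t\le T}$. A parent-identification phase (PIP) is a measurable map from a chunk to nine p-values $p_b^s\in[0,1]$, one for each candidate edge $s\in K$. Distances between cells are taken in the maximum norm. We write $U_1,\dots,U_B$ for independent uniform variables on $(0,1)$.

### 3.2 The Estimator

Given a level $\alpha_N\in(0,1)$, define $c\in(0,1)$ by $\mathbb P(U_1\cdots U_B<c)=\alpha_N$. The estimator has three steps.

1. Apply the PIP to each of the $B$ chunks.
2. Retain $s\in K$ if and only if $\prod_b p_b^s<c$.
3. Copy the retained edges to every cell, dropping those that leave the grid. Call the result $\hat{\mathcal G}_N$.

Step 2 is Fisher's test in product form. It is the same as comparing $-2\sum_b\log p_b^s$ with the upper $\alpha_N$-quantile of $\chi^2_{2B}$. If all nine decisions are correct, then $\hat{\mathcal G}_N=\mathcal G_N$.

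## 4 Results: Asymptotic Consistency

**Technical Assumption (P1):** There is a $T_0$ such that, for each $T\ge T_0$, some measurable function $\pi^T:(0,1)\to(0,1)$ satisfies the following for every $N$ and every chunk $b$.

- If $s\notin\mathcal E$, then $p_b^s$ is uniform on $[0,1]$.
- If $s\in\mathcal E$, then $\mathbb P(p_b^s\le u)\ge u+\pi^T(u)$ for all $u\in(0,1)$.

The source allows a separate positive function for each stencil edge. This is no more general, since the infimum of $\mathbb P(p_b^s\le u)-u$ over edges, chunks and $N$ is then positive and measurable, and serves as $\pi^T$.

**Theorem:** *Let the data follow the model (1) with jointly independent noise, and let the PIP satisfy P1. Fix $T\ge T_0$, and put $k=(2T+1)^2$ and $\delta=\int_0^1\pi^T(u)\,du>0$. Then the estimator of Section 3.2 satisfies, for every $N\ge3$,*

$$\mathbb P(\hat{\mathcal G}_N\ne\mathcal G_N)\le 9k\,\max\big\{\alpha_N,\ e^{-\delta^2B/4}/\alpha_N\big\}^{1/k}.\tag{2}$$

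*If $\alpha_N\to0$ and $\log(1/\alpha_N)=o(N^2)$, this probability tends to zero. If also $\sum_N\alpha_N^{1/k}<\infty$, then with probability 1 we have $\hat{\mathcal G}_N=\mathcal G_N$ for all large $N$. The choice $\alpha_N=e^{-N}$ meets all three conditions for every $T$.*

The almost sure statement holds however the grids of different sizes are coupled. In particular, it holds for growing windows onto one realization.

*Proof.* There are three steps:

- We sort the chunks into $k$ classes, with independence inside each class.
- We bound the error probability in terms of its value for independent chunks.
- We bound that value.

Fix $s\in K$, write $p_b=p_b^s$, and let $\varepsilon$ be the probability of a wrong decision about $s$. Let the $p_b^*$ be independent, with $p_b^*$ distributed as $p_b$. Let $\varepsilon^*$ be the probability of a wrong decision when the test is applied to the $p_b^*$.

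**Part I:** By induction in (1), $X_{v,t}$ is a function of the noise at cells within distance $t-1$ of $v$. Hence $p_b$ is a function of the noise in the square $b+[-T,T]^2$. Sort the interior cells into $k$ classes by their coordinates modulo $2T+1$. Within a class the squares are disjoint, so the p-values are independent.

Let $W_j$ and $W_j^*$ be the products of the $p_b$ and of the $p_b^*$ over class $j$, with empty products equal to 1. Then $W_j^*$ has the same law as $W_j$, and $W_1^*,\dots,W_k^*$ are independent.

**Part II:** We claim that

$$\varepsilon\le k\,(\varepsilon^*)^{1/k}.\tag{3}$$

Suppose first that $s\notin\mathcal E$, so that an error means $\prod_jW_j<c$. Let $F_j$ be the distribution function of $W_j$. If a point $w\in[0,1]^k$ gives an error, then so does every coordinatewise smaller point. Therefore

$$\prod_jF_j(w_j)=\mathbb P(W_j^*\le w_j\text{ for all }j)\le\varepsilon^*.$$

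An error thus forces $F_j(W_j)\le(\varepsilon^*)^{1/k}$ for some $j$. For any $x\ge0$ we have $\mathbb P(F_j(W_j)\le x)\le x$, because $\{y:F_j(y)\le x\}$ is an increasing union of half-lines $(-\infty,y]$, each of probability at most $x$. The union bound over $j$ gives (3).

If $s\in\mathcal E$, errors persist when coordinates increase, and the same argument applies to the variables $-W_j$.

**Part III:** If $s\notin\mathcal E$, then $\varepsilon^*=\alpha_N$ by the definition of $c$.

If $s\in\mathcal E$, put $\lambda=\delta/2\in(0,1)$. By P1 and the bound $u^{\lambda-1}\ge1$,

$$\mathbb E\,p_b^\lambda=1-\lambda\int_0^1u^{\lambda-1}\,\mathbb P(p_b\le u)\,du\le\frac1{1+\lambda}-\lambda\delta\le1-\lambda-\lambda^2.$$

Markov's inequality, applied to $\prod_iU_i^{-\lambda}$ and to $\prod_b(p_b^*)^\lambda$, gives

$$\alpha_N\le c^\lambda(1-\lambda)^{-B},\qquad \varepsilon^*\le c^{-\lambda}(1-\lambda-\lambda^2)^B.$$

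Multiplying these cancels $c$ and leaves $\alpha_N\varepsilon^*\le(1-\lambda^2)^B\le e^{-\delta^2B/4}$.

Substituting the two cases into (3) and summing over the nine choices of $s$ proves (2). If $\log(1/\alpha_N)=o(N^2)$, the right side of (2) equals $9k\alpha_N^{1/k}$ for all large $N$. This tends to zero with $\alpha_N$. When it is summable, the Borel–Cantelli lemma gives the almost sure statement. □

**Remark (conservative p-values):** For absent edges it is enough that $\mathbb P(p_b\le u)\le u$ for all $u\in[0,1]$. Generating each $p_b^*$ by applying its quantile function to a uniform variable makes it at least as large as that variable. Hence $\varepsilon^*\le\alpha_N$, and the rest of the proof is unchanged.

**Remark (other initial states):** The model is used only to form the classes in Part I. Suppose only that, for some fixed integer $r$, chunks whose centers are pairwise more than $r$ apart are jointly independent. The theorem then holds with $k=(r+1)^2$. For example, a process started $L$ steps before the first observation has $r=2(T+L)$. This independence of distant chunks is also the property on which the original argument rests.

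## 5 Discussion

Under the assumptions above, overlap costs at most a fixed factor and a fixed root in each error probability. Such a loss preserves both convergence to zero and exponential decay. Consistency therefore reduces to the independent case, where two applications of Markov's inequality suffice.

The two conditions for convergence in probability are exact, in the sense that a level sequence works for every admissible process and PIP if and only if it satisfies both (Appendix A.4). Almost sure convergence requires some further condition. Our summability condition is sufficient, and we do not claim that it is the weakest one. The constants in (2) are too large to guide the choice of a level on small grids.

Processes with dependence of unbounded range lie outside both this proof and the original argument. A typical vector autoregression started from its stationary law is one example. Appendix A.3 shows that a theorem for such processes needs a hypothesis beyond the graph conditions T1–S2 and P1.

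## Appendix A Understanding Assumptions

One family of examples accounts for all four points listed under Contributions. Let $X_{v,1}=Z_v$ be uniform on $(0,1)$, and let $X_{v,t}=X_{v,t-1}$. Then T1–S2 hold, and the only edge runs from the center to itself.

For $\gamma>0$, let $\mathrm{PIP}_\gamma$ read the first center value $z$ of its input. It returns $z^\gamma$ for the center edge and $z$ for the other eight candidates. When $\gamma>1$, P1 holds with $\pi^T(u)=u^{1/\gamma}-u$. The $Z_v$ are independent except in A.3.

### A.1 The Direction of P1

For present edges, the printed assumption reads $\mathbb P(p\le u)\le\max\{0,u-\pi(u)\}<u$. This is impossible at $u=0$, so consider it on $(0,1)$. There $\mathrm{PIP}_{1/2}$ satisfies it, since $\mathbb P(p\le u)=u^2$. But $z^{1/2}\ge z$, so retaining the true edge forces all eight false edges to be retained. The estimate is wrong for every $N$ and every level.

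Part II of the original proof uses the opposite inequality, as we do.

### A.2 The Use of Fisher's Method

Suppose that $\mathrm{PIP}_2$ is run once on the concatenated chunks and thresholded at a level $\alpha$. It reads a single uniform value $Z$, and the estimate is correct exactly when $Z^2<\alpha\le Z$. This has probability $\sqrt\alpha-\alpha\le1/4$. Thus P1 does not imply consistency for a single run on concatenated data.

### A.3 The Initial State

Let all $Z_v$ equal one uniform variable $Z$, and use $\mathrm{PIP}_2$. Conditions T1–S2 and P1 still hold. With $x=c^{1/B}$, the Fisher-combined estimate is correct exactly when $Z^2<x\le Z$. This again has probability at most $1/4$, for every $N$ and every level.

### A.4 The Significance Levels

*The levels must tend to zero.* Each false edge is retained with probability exactly $\alpha_N$.

*They must not decay exponentially in $N^2$.* Suppose that $\alpha_N\le e^{-aB}$ along a subsequence, for some $a>0$, and take $\gamma=1+a/4$. The sum $S_N=-\sum_b\log Z_b$ has a gamma law with mean and variance $B$. With $q=-\log c$, we have $\mathbb P(S_N>q)=\alpha_N$, and the true edge is retained exactly when $\gamma S_N>q$.

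The ratio of the density of $\gamma S_N$ to that of $S_N$ at $x$ is $\gamma^{-B}e^{(1-1/\gamma)x}$. For $x\le2\gamma B$ this is at most $e^{aB/2}$. By Chebyshev's inequality, along the subsequence,

$$\mathbb P(\gamma S_N>q)\le\mathbb P(S_N>2B)+e^{aB/2}\alpha_N\le B^{-1}+e^{-aB/2}\to0.$$

*These two conditions do not give almost sure convergence.* Use $\mathrm{PIP}_2$ on growing windows onto one field. By the central limit theorem, $\limsup_N(S_N-B)/\sqrt B$ exceeds any given constant with positive probability. By Kolmogorov's zero–one law, it is almost surely infinite. The combined p-value $P_N$ of a false edge is at most $B/(S_N-B)^2$ when $S_N>B$, again by Chebyshev's inequality. Hence $\liminf_NP_N=0$ almost surely.

We can therefore choose $3=N_1<N_2<\cdots$ so that

$$\mathbb P\big(P_N\ge1/(i+1)\text{ for all }N_i\le N<N_{i+1}\big)\le2^{-i}.$$

Set $\alpha_N=1/(i+1)$ for $N_i\le N<N_{i+1}$. Then $\alpha_N\to0$ and $\alpha_N\ge1/N$, so both conditions hold. Yet the Borel–Cantelli lemma shows that, almost surely, a false edge is retained for infinitely many $N$.

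## Appendix B Two Steps of the Original Argument

*The statistic need not be non-central $\chi^2$.* For $\mathrm{PIP}_\gamma$ with $\gamma>1$ and independent $Z_v$, Fisher's statistic for the true edge has law $\gamma\chi^2_{2B}$. Its moment generating function is infinite at $1/(2\gamma)$. That of a non-central $\chi^2$ variable is finite at every point below $1/2$.

*Positive dependence need not be conservative.* Fisher's test for two p-values has nominal level $c(1-\log c)$. If both p-values equal the same uniform variable, it rejects with probability $\sqrt c$. At $c=0.01$, the nominal level is about $0.056$ and the actual rejection probability is $0.1$.

## Open Research Section

This work uses no data or code.
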